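\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{On the Detection Threshold of Walk-Normalised Semidefinite Programs for Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) is a standard approach to community detection. In the two-group block model with average degree $d$, detection is possible when the signal-to-noise ratio $\lambda$ exceeds 1. The usual SDP is known to succeed when $\lambda>1+Cd^{-1/4}$, and Javanmard, Montanari and Ricci-Tersenghi predicted that its threshold is about $1+1/(8d)$. This paper considers the programs in which the $i$-th diagonal entry is proportional to the number of non-backtracking walks of length $r$ from node $i$. We prove that their optimal values detect the communities at the threshold $1+(1+o(1))/(8d^{r+1})$ as $d\to\infty$. The case $r=0$ confirms the predicted constant, and each further step of the walks divides the loss by $d$. For every fixed $d\ge2$, the family detects at every $\lambda>1$ once $r$ is large.
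\end{abstract}

\begin{IEEEkeywords}
Community detection, semidefinite programming, stochastic block model, non-backtracking walks, Gaussian belief propagation.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Semidefinite relaxations are widely used for clustering, synchronisation and other inference problems on graphs. Their usual test case is the stochastic block model with two groups, constant average degree $d$ and signal-to-noise ratio $\lambda$. As predicted in \cite{DKMZ}, the groups can be detected when $\lambda>1$ and cannot when $\lambda<1$ \cite{MNS1,MNS2,Mas}. How much the basic SDP loses against this Kesten--Stigum threshold has been much harder to determine.

Gu\'edon and Vershynin \cite{GV} showed that SDP succeeds above a large constant, and Montanari and Sen \cite{MS} lowered the constant to $1+o(1)$ as $d\to\infty$. Fan and Montanari \cite{FM} showed that the optimal value detects the groups when $\lambda>\min(2-1/d,\,1+Cd^{-1/4})$, which is the best bound we know of. From an approximate solution of the cavity equations, Javanmard, Montanari and Ricci-Tersenghi \cite[Eq.~(23)]{JMR} predicted the threshold $1+1/(8d)+O(d^{-2})$. Evidence for a positive loss was also given in \cite{MPW}. Limiting SDP values are known for signed random lifts \cite{MOSW}, but these do not cover the block model. Programs with other constraints or objectives are known to reach $\lambda=1$ \cite{BMR,MRW}.

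This paper finds the size of the loss and traces it to the diagonal constraint. We keep the objective and require $X_{ii}$ to be proportional to the number of non-backtracking walks of length $r$ from node $i$, so that $r=0$ is the usual program. We show that the threshold is
\begin{equation}
1+\frac{1+o(1)}{8d^{r+1}}\qquad(d\to\infty). \label{eq:law}
\end{equation}
Below it, the normalised optimal value has exactly the same limit as on a graph without communities. Above it, the limit is strictly larger.

Section~\ref{sec2} defines the programs and Section~\ref{sec3} collects facts about walk sums. Section~\ref{sec4} expresses the limiting value as a problem on a tree, and Section~\ref{sec5} locates the threshold. Examples and conclusions are in Sections~\ref{sec6} and~\ref{sec7}.

\section{Problem Formulation}\label{sec2}
Each node $i\in\{1,\ldots,n\}$ has an independent uniform label $\sigma_i\in\{\pm1\}$. Given the labels, nodes $i\ne j$ are joined independently with probability $d(1+\theta\sigma_i\sigma_j)/n$, where $d>1$ and $0\le\theta<1$. Let $G$ be the graph, $A$ its adjacency matrix, and $\lambda=\theta\sqrt d$. When $\theta=0$ we discard the labels.

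Let $m_i^{(r)}$ be $d^{-r}$ times the number of non-backtracking walks of length $r$ starting at $i$. We fix $r\ge0$ and $\beta\ge d$, write $m=m^{(r)}$, and study
\begin{equation}
V_r=\frac1n\max\Big\{\Big\langle A-\frac\beta n\one\one^T,X\Big\rangle:\ X\succeq0,\ X_{ii}=m_i\text{ for all }i\Big\}. \label{eq:sdp}
\end{equation}
The program of \cite{MS,FM} has $r=0$ and $\beta=d$. As in \cite{FM}, detection is by comparing $V_r$ with a constant.

Writing $X_{ij}=\sqrt{m_im_j}\,Y_{ij}$ with $Y$ a correlation matrix shows that replacing $(A,m)$ by $(A',m')$ changes the value by at most
\begin{equation}
\frac1n\sum_{i,j}\Big|(A_{ij}-\beta/n)\sqrt{m_im_j}-(A'_{ij}-\beta/n)\sqrt{m'_im'_j}\Big|. \label{eq:pert}
\end{equation}

The labelled graph converges locally, in probability, to the Poisson$(d)$ Galton--Watson tree $T$ with root $o$. Its labels form a symmetric Markov chain with $\E[\sigma_i\sigma_u|T]=\theta^{\dist(i,u)}$. For a function $\varphi$ of the rooted labelled tree, $\varphi_i$ is its value when the root is moved to $i$. The function is {\em local} if it depends on a ball of fixed radius. We use the mass transport identity $\E\sum_u\psi(o,u)=\E\sum_u\psi(u,o)$ throughout.

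A matrix whose entries are isomorphism-invariant functions of the tree acts on two different spaces. One is $\ell^2(T)$, for each fixed tree. The other is the space $L^2$ of functions of the rooted labelled tree, with inner product $\langle\varphi,\varphi'\rangle=\E[\varphi_o\varphi'_o]$.

For an integer interval $I$, let $T_I$ be the path on $I$ with an independent copy of $T$ rooted at each of its nodes. The Poisson offspring law gives, for unlabelled trees,
\begin{equation}
\E\sum_{u:\,\dist(o,u)=k}\psi(T,o,u)=d^k\,\E\,\psi(T_{[0,k]},0,k). \label{eq:spine}
\end{equation}

We also need \cite[Theorem 5.1]{FM}. It states that for $\theta=0$, $0<a<d^{-1/2}$ and $u=d^{-1/2}-a$, with high probability (w.h.p.),
\[
\frac{1+a-u^2}{u}I+u\,\mathrm{diag}(\deg)-A+\frac{(1-u^2)d}{n}\one\one^T\succ0 .
\]
Put $D^0=\sqrt d+(\deg-1)/\sqrt d$, and let $n\to\infty$ and then $a\to0$. For $\theta=0$ and bounded local $\varphi$, we obtain
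\begin{equation}
V_r\le\E[mD^0]+o(1)\ \text{ w.h.p.},\qquad \langle\varphi,A\varphi\rangle\le d(\E\varphi)^2+\E[D^0\varphi^2]. \label{eq:FM}
\end{equation}

\section{Walk Sums on Trees}\label{sec3}
In this section the tree is deterministic and has bounded degrees. For symmetric edge weights $w_{ij}\in[0,1)$, let $\Gamma_w(i,u)$ be the product of the weights on the path from $i$ to $u$, with $\Gamma_w(i,i)=1$. Powers of weights are taken edge by edge. The weighted Bethe Hessian \cite{WaF,SKZ} is
\[
(H(w)x)_i=x_i+\sum_{j\sim i}\frac{w_{ij}^2x_i-w_{ij}x_j}{1-w_{ij}^2}.
\]
Substitution gives $H(w)\Gamma_w=I$. For a node function $U$, define its {\em cavity values} $U_{j\sm i}=(U_j-w_{ij}U_i)/(1-w_{ij}^2)$. With $s=H(w)U$, we have
\begin{equation}
U_i=s_i+\sum_{j\sim i}w_{ij}U_{j\sm i},\qquad U_{i\sm j}=U_i-w_{ij}U_{j\sm i}. \label{eq:cav}
\end{equation}

\begin{defn}
The weights $w$ are {\em stable} if $\sup w<1$ and there are $C$ and $\rho<1$ such that $\sum_{u:\dist(i,u)=k}\Gamma_w(i,u)^2\le C\rho^k$ for all $i,k$.
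\end{defn}

Stable weights satisfy $H(w)\succeq\varepsilon I$, with $\varepsilon>0$ depending only on $C,\rho$. Indeed, if $j'$ is the parent of $j$, then
\[
x^TH(w)x=x_o^2+\sum_{j\ne o}\frac{(x_j-w_{jj'}x_{j'})^2}{1-w_{jj'}^2}\ge\|(I-L)x\|^2,
\]
where $(Lx)_j=w_{jj'}x_{j'}$ and $\|L^k\|^2\le C\rho^k$.

The next lemma uses the walk-sum expansion of \cite{MJW}. A geometric bound on the long walks was used for Gaussian belief propagation in \cite{ZF}.

\begin{lem}\label{lem:green}
Let $\Theta$ be symmetric, with off-diagonal entries that are nonpositive and supported on edges, and let $\varepsilon I\preceq\Theta\preceq I/\varepsilon$. Put $P=\Theta^{-1}$, $y_i=1/P_{ii}$ and $c_{ij}=P_{ij}\sqrt{y_iy_j}$. Then $c$ is stable, and
\[
\Theta=y^{1/2}H(c)y^{1/2},\qquad P=y^{-1/2}\Gamma_cy^{-1/2}.
\]
Moreover, $y$ and $c$ are determined, up to an error exponentially small in $k$, by the entries of $\Theta$ within distance $k$. All constants depend only on $\varepsilon$.
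\end{lem}
\begin{IEEEproof}
The matrix $R=I-\varepsilon\Theta$ has nonnegative entries and norm at most $1-\varepsilon^2$. Thus $P=\varepsilon\sum_lR^l$ is a sum over walks, and those of length at least $k$ contribute an operator of norm at most $(1-\varepsilon^2)^k/\varepsilon$. This gives the approximation.

If $j$ lies between $i$ and $u$, splitting walks at their first visit to $j$ gives $P_{iu}=P_{ij}P_{ju}/P_{jj}$. This proves the formula for $P$, and the one for $\Theta$ follows. Only walks of length at least $k$ reach distance $k$, and $\varepsilon I\preceq P\preceq I/\varepsilon$ bounds $c$ away from 1. Hence $c$ is stable.
\end{IEEEproof}

\begin{lem}\label{lem:super}
Suppose $U$ and its cavity values lie in $[a,b]\subset(0,\infty)$, and $s=H(w)U\ge\varepsilon>0$. Then $U=\Gamma_ws$, the value $U_{j\sm i}$ is the part of $(\Gamma_ws)_j$ coming from $j$'s side of the edge $ij$, and
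\[
\sum_{u:\,\dist(i,u)=k}\Gamma_w(i,u)\le\frac ba\Big(1-\frac\varepsilon b\Big)^k .
\]
\end{lem}
\begin{IEEEproof}
Iterate (\ref{eq:cav}). After $k$ steps the remainder is $\sum_{\dist(i,u)=k}\Gamma_w(i,u)U_{u\sm u'}$, where $u'$ precedes $u$ on the path. Each step multiplies it by at most $1-\varepsilon/b$.
\end{IEEEproof}

\section{The Limiting Value}\label{sec4}
Fix $\Delta\ge2d$. Delete all edges at nodes of degree above $\Delta$, recompute $m$, and replace it by $\max(m,1/\Delta)$. Degrees and walk counts have bounded moments. Hence the expectation of (\ref{eq:pert}) tends to zero when $n\to\infty$ and then $\Delta\to\infty$.

Until Section~\ref{sec:main} we work with this {\em capped} problem. Functions on $T$ then depend only on the component of the root after capping.

\subsection{Unwrapped Trees}
The {\em unwrapped tree} at a node is the tree of non-backtracking walks from it \cite{WF}. Its first $q$ layers, with their labels, form the {\em $q$-colour} of the node. Local functions are evaluated on $G$ through unwrapped trees. There are finitely many $q$-colours, and each has positive limiting frequency. Let $\Pi_q$ be the orthogonal projection of $\mathbb R^n$ onto the functions of the $q$-colour.

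The following lemma is of the type proved for random lifts in \cite{BC}; see \cite{DM} for recent work on irregular graphs. Its proof adapts the trace method of \cite{Bor} to the coloured configuration model of \cite{BCap}.

\begin{lem}\label{lem:rand}
Let $\Theta$ be a local symmetric matrix whose off-diagonal entries are nonpositive and supported on edges. Suppose $\Theta\succeq0$ on every labelled tree with degrees at most $\Delta$. For each $\varepsilon>0$ there is $q$ such that, w.h.p., $x^T\Theta x\ge-\varepsilon\|x\|^2$ for all $x\in\mathbb R^n$ with $\Pi_qx=0$.
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:green} to $\Theta+\varepsilon I/2$, and approximate $y,c$ uniformly by local functions. Stability survives, since it is enough to bound the path sums of one fixed length by $1/2$. We may therefore assume that $c$ is stable on all these trees and that $y_i,c_{ij}$ are determined by the $q$-colours of $i,j$. It remains to show that $x^TH(c)x\ge0$ when $\Pi_{q+1}x=0$.

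{\em Step 1: Random matchings.} Condition on all $(q+1)$-colours. This prescribes, for each node, its number of neighbours of each $q$-colour. By induction on depth, every graph with these numbers has the prescribed colours. Given the labels, the probability of a capped graph depends only on its degrees and on its numbers of edges within and between the groups. Hence the conditional law is uniform.

Give each half-edge the class (colour of its node, colour of the other end). W.h.p.\ every nonempty class has size of order $n$. Match each class uniformly to its reverse, and let $M$ be the matching matrix. The result is simple with probability bounded away from zero, so it suffices to work in this model.

Let $\bar M$ be $M$ times the projection onto class-constant vectors. Its entry at a pair $e$ of half-edges from reverse classes is $1/n_e$, where $n_e$ is the class size. Let $S$ be the node--half-edge incidence matrix and $N=S^TS-I$. Regarding $c$ as a diagonal matrix, put $W=c(M-\bar M)$. This matrix is symmetric and $\|W\|<1$.

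Suppose $WN$ has spectral radius below 1. Since
\[
\det(I-zWN)=\det(I+zW)\det\big(I-SzW(I+zW)^{-1}S^T\big),
\]
the last matrix is nonsingular for $0\le z\le1$, and so is positive definite at $z=1$. If $\Pi_{q+1}x=0$, then $S^Tx$ is orthogonal to the class-constant vectors, and $W=cM$ on that subspace. As $I-ScM(I+cM)^{-1}S^T=H(c)$, the lemma follows. It thus suffices to show that $Y=(WN)^{k-1}W$ has norm $o(1)$ for $k=\lfloor(\log\log n)^2\rfloor$.

For fixed $l$, the row sums of $(c^2\bar MN)^l$ are within $o(1)$ of the expected row sums of $(c^2MN)^l$. The latter are bounded by stability. By submultiplicativity, there is $\rho\in[\max c^2,1)$ such that
\begin{equation}
\text{all entries of }(c^2\bar MN)^{l-1}c^2\bar M\text{ are at most }C\rho^l/n,\quad l\ge1. \label{eq:chain}
\end{equation}

{\em Step 2: Walks that repeat a node.} Expand the entries of $Y$ over walks, and each factor $W$ into its two terms. Consider the terms with a repeated node and at least one factor $\bar M$. In absolute value they form a matrix with entries at most $n^{-1+o(1)}$. An exploration of $k$ steps repeats a node with probability $O(k^2/n)$, so the expected sum of all these entries is $n^{o(1)}$. The Frobenius norm is therefore $o(1)$ w.h.p.

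The terms without $\bar M$ are true non-backtracking walks that meet a cycle of length at most $k$. W.h.p.\ the $k$-neighbourhoods of such cycles are disjoint and unicyclic. In one of them, fix a cycle node and the time at which it is visited. At most two non-backtracking walks of a given length join it to a given node. By stability, the contribution is dominated entrywise by a rank-one matrix of norm $O(\rho^{k/2})$, after increasing $\rho$ if needed. The total norm is $O(k^2\rho^{k/2})$.

{\em Step 3: Self-avoiding walks.} Let $\tilde Y$ be the remaining part and $p=\lfloor(\log n)/10\rfloor$. A term of $\mathrm{tr}(\tilde Y\tilde Y^T)^p$ consists of $2p$ self-avoiding walks. Its distinct pairs $e$, used $\mu_e$ times each, are the edges of a connected multigraph. Let $g$ be its cycle rank.

Call a node special if it ends one of the walks or has degree at least 3. Every leaf ends a walk. Hence there are $O(g+p)$ special nodes, joined by $O(g+p)$ chains. Two distinct pairs can share a half-edge only at a special node. Call $e$ free if $\mu_e=1$ and it shares no half-edge. We claim that
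\begin{equation}
\Big|\E\prod_e(M_e-1/n_e)^{\mu_e}\Big|\le C^{g+p}\,n^{-\#\{\text{free pairs}\}/3}\prod_e n_e^{-1}. \label{eq:match}
\end{equation}
Write each non-free factor as $aM_e+b$ with $|a|\le1$ and $|b|=n_e^{-\mu_e}$, and expand. Only $O(g+p)$ of these factors have $\mu_e=1$. Any chosen set of pairs is matched with probability at most $(1+o(1))\prod n_e^{-1}$.

Given this event, $j$ free pairs of one class are all matched with probability $\prod_{l<j}(n'-\kappa l)^{-1}$, where $\kappa\in\{1,2\}$ and $n'=n_e-O(pk)$. This equals $\E Z^j$ when $1/(\kappa Z)$ is Gamma distributed with shape $n'/\kappa+1$. So the centred product has mean $\E(Z-1/n_e)^j$, whose modulus is at most $(n^{-1/3}/n_e)^j$ for $j\le2pk$. This proves (\ref{eq:match}).

Since $c$ takes finitely many values and $c^2\le\rho$, each term of the trace has mean at most $C^{g+p}\rho^{pk}\prod_e c_e^2/(\rho n_e)$ in modulus. Choose the special nodes and their half-edges, and sum along each chain using (\ref{eq:chain}). The embeddings of one shape then contribute at most $C^{g+p}n^{1-g}\rho^{pk}$.

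There are $(pk)^{O(g+p)}$ multigraphs with marked walk ends. Each walk has at most $2^g$ choices, since two paths with the same ends differ by an element of the cycle space. Summing over $g$ gives
\[
\E\|\tilde Y\|^{2p}\le\sum_{g\ge0}n^{1-g}4^{pg}(pk)^{O(g+p)}\rho^{pk}\le n(pk)^{O(p)}\rho^{pk}.
\]
By Markov's inequality, $\|\tilde Y\|\le(\log n)^{O(1)}\rho^{k/2}=o(1)$ w.h.p.
\end{IEEEproof}

\subsection{Certificates}
\begin{defn}
A {\em $\theta$-certificate} is a bounded function $D$ of the rooted labelled tree such that
\begin{itemize}
\item[(i)] $D-A\succeq0$ on $\ell^2(T)$ almost surely;
\item[(ii)] $\langle\varphi,(D-A)\varphi\rangle+\beta(\E\varphi)^2\ge0$ for all $\varphi\in L^2$.
\end{itemize}
Let $v^\Delta(\theta)$ be the infimum of $\E[mD]$ over all $\theta$-certificates.
\end{defn}

The function $D=\deg$ is a certificate. Averaging a $\theta$-certificate over the labels gives a $0$-certificate, so $v^\Delta(\theta)\ge v^\Delta(0)$.

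\begin{lem}\label{lem:limit}
The value of the capped program converges in probability to $v^\Delta(\theta)$.
\end{lem}
\begin{IEEEproof}
{\em Lower bound.} Suppose the value is at most $a$ with probability not tending to zero. Then it is at most $a$ along a deterministic sequence of labelled graphs with the same local limit. Take dual optimisers $D^{(n)}$, so that $D^{(n)}-A+\frac\beta n\one\one^T\succeq0$. By complementary slackness they are uniformly bounded. Along a subsequence, $\frac1n\sum_iD^{(n)}_i\varphi_i\to\E[D\varphi]$ for all local $\varphi$, where $D$ is bounded and $\E[mD]\le a$.

Testing on local functions gives (ii). Next test on vectors $\psi(i,\cdot)$ given by a local rule and supported near $i$, and average over $i$. The penalty vanishes in the limit, so $\E[\psi(o,\cdot)^T(D-A)\psi(o,\cdot)]\ge0$. By approximation this holds for every bounded measurable rule of finite range. Take the unit Perron vector of $A-D$ on a ball when its eigenvalue is positive, and zero otherwise. This proves (i), so $a\ge v^\Delta(\theta)$.

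{\em Upper bound.} Let $D$ be a certificate. Let $\gamma_{i\to j}$ be the entry at $i$ of the inverse of $D+\varepsilon-A$ restricted to $i$'s side of the edge $ij$. These Gaussian belief propagation messages lie in a compact subset of $(0,\infty)$, and Schur complements give
\[
D_i+\varepsilon=\frac1{\gamma_{i\to j}}+\sum_{k\sim i,\,k\ne j}\gamma_{k\to i}\ge\sum_{k\sim i}\gamma_{k\to i}.
\]
Approximate $D$ and $\gamma$ by local functions. Let $D'_i$ be the largest of the resulting values of these three expressions, over all $j$. We can arrange $\E|D'-D|\le2\varepsilon$. Gaussian elimination from the leaves of any finite subtree shows that $D'-A\succeq0$ on every tree.

Let $X$ be feasible, with Gram vectors $v_i$. Take $q_0$ larger than the depth of $D'$ and the depth given by Lemma~\ref{lem:rand} for $D'-A$. Some $q\in[q_0,q_0+\varepsilon^{-2}]$ satisfies $\|(\Pi_{q+1}-\Pi_q)v\|\le\varepsilon\|v\|$. Split $v=\Pi_qv+(I-\Pi_q)v$ in the quadratic form of $D'-A+\frac\beta n\one\one^T$.

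The cross term is $O(\varepsilon n)$, because $A$ maps the range of $\Pi_q$ into that of $\Pi_{q+1}$, while $D'$ and $\one\one^T$ commute with $\Pi_q$. The second part contributes at least $-O(\varepsilon n)$ by Lemma~\ref{lem:rand}. The first is a bounded vector-valued function on finitely many colours. By local convergence and (ii), it also contributes at least $-O(\varepsilon n)$. Hence the value is at most $\E[mD]+O(\varepsilon)$ w.h.p.
\end{IEEEproof}

For weights $w$ on the unlabelled tree, put
\[
Z_k(w)=\E\sum_{u:\,\dist(o,u)=k}\Gamma_w(o,u),\qquad \gr(w)=\limsup_{k\to\infty} Z_k(w)^{1/k}.
\]
We use the same notation for nonnegative weights on nodes or directed edges, multiplied along the path. The next lemma says when the labels leave a certificate valid.

\begin{lem}\label{lem:extend}
Let $D$ be a $0$-certificate with $D-A\succeq\varepsilon I$ on $\ell^2(T)$, and let $c$ be its weights from Lemma~\ref{lem:green}. If $\theta\,\gr(c)<1$, then $D$ is a $\theta$-certificate.
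\end{lem}
\begin{IEEEproof}
The operator $D-A$ commutes with $\E[\,\cdot\,|T]$. It therefore suffices to check (ii) for bounded $\varphi$ of finite depth $q$ with $\E[\varphi|T]=0$. Across each edge the label is resampled with probability $1-\theta$, so $|\E[\varphi_o\varphi_u|T]|\le C\theta^{(\dist(o,u)-2q)_+}$.

Decrease $\varepsilon$ if necessary and put $R=I-\varepsilon(D-A)$. Since $R$ has nonnegative entries,
\[
\sum_{l\ge0}|\langle\varphi,R^l\varphi\rangle|\le C'\,\E\sum_u\Gamma_c(o,u)\,\theta^{(\dist(o,u)-2q)_+}<\infty .
\]
The spectral measure of $R$ on $L^2$ at $\varphi$ is thus supported in $[-1,1]$. Hence $\langle\varphi,(I-R)\varphi\rangle\ge0$.
\end{IEEEproof}

\section{Threshold Analysis}\label{sec5}
We now let $d\to\infty$ with $r$ fixed. Let $K$ be a sufficiently large integer depending only on $r$, and put
\[
\delta=d^{-K},\qquad \eta=d^{-(r+1)/2}\log d,\qquad \zeta=m^{(r+1)}-m^{(r)},\qquad y_0=\sqrt d-1/\sqrt d .
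\]
All estimates are uniform in $\Delta$ and $\beta$.

A quantity is {\em negligible} if it is $O(\delta^ad^b)$ with $a>0$ and $b$ independent of $K$. By the choice of $K$, it is then smaller than each fixed power of $d$ with which we compare it. A statement about the root holds {\em essentially} if its failure probability is negligible. By mass transport and Cauchy--Schwarz, it then holds essentially at all neighbours of the root at once.

Two facts will be used repeatedly. Suppose $w=(1+o(1))/d$ on the edges inside a set of nodes of degree at most $2d$. Suppose also that the other weights are at most $2/d$ and have row sums $o(1)$. Then:
\begin{itemize}
\item[(F1)] On unlabelled $L^2$, the spectrum of $H(w)$ below $1/2$ consists of at most one simple eigenvalue.
\item[(F2)] For $0\le z\le1$, $H(zw)=zH(w)+(1-z)(I+E_z)$, where $E_z$ has absolute row sums $O(1/d)$.
\end{itemize}
Fact (F2) is an expansion of the entries. For (F1), $H(w)$ is within $o(1)$ in norm of $I-A'/d$, where $A'$ is the restriction of $A$ to the set. By (\ref{eq:FM}), the form of $A'$ is at most $4\sqrt d\,\|\varphi\|^2$ on a subspace of codimension one. Capping does not affect this, since, given the capped tree, a non-isolated root has lost at most $d$ edges on average.

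\subsection{An Almost Optimal Certificate}
\begin{lem}\label{lem:build}
There are a local set $\G$ of nodes and a local function $y$ on $\G$, of depth bounded independently of $d$, such that $\Pr(o\notin\G)$ is smaller than every power of $d$ and the following hold. Define $c$ by $c_{ij}/(1-c_{ij}^2)=(y_iy_j)^{-1/2}$ on edges inside $\G$, and $c=0$ elsewhere. Let $U=my/\sqrt d$.
\begin{itemize}
\item[(a)] On $\G$ we have $|\deg-d|\le\sqrt d\log d$, $m=1+o(1)$, $|\zeta|\le\eta$, and $\log(y/y_0)=\zeta/2+O(\eta d^{-1/2}\log d)$.
\item[(b)] The function $s=H(c^2)U$ lies in $[\delta,2]$ on $\G$, and is essentially at most $3\delta$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Call a node typical if $|m^{(q+1)}-m^{(q)}|\le d^{-(q+1)/2}\log d$ for $0\le q\le r$. Let $\G$ consist of the nodes whose ball of radius $K+3$ is typical. Before capping, each generation size is conditionally Poisson with mean $d$ times the previous one. Poisson tail bounds give the probability estimate.

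For a trial function $y$, define $w_{ij}$ by $w_{ij}/(1-w_{ij})^2=1/(y_iy_j)$. Then
\[
\frac{(H(w)U)_i}{U_i}=1-\frac{\mathcal T_i(y)}{y_i^2},\qquad
\mathcal T_i(y)=\sum_{j\sim i}\frac{1-w_{ij}}{1+w_{ij}}\Big(\frac{m_j}{m_i}-w_{ij}\frac{y_i}{y_j}\Big).
\]
Start from $y\equiv y_0$, for which $w=1/d$, and apply $y\mapsto\sqrt{\mathcal T(y)}$ a total of $K+1$ times. The three-term recurrence for non-backtracking walks gives, for $q\ge2$,
\begin{equation}
(1-d^{-2})H(1/d)m^{(q)}=m^{(q)}-m^{(q+1)}+\frac{\deg-1}{d^2}\big(m^{(q)}-m^{(q-1)}\big). \label{eq:rec}
\end{equation}
The last term becomes $(\deg-1)/d^2$ for $q=0$ and $(\deg-1-d)m^{(1)}/d^2$ for $q=1$. So $H(1/d)m=-\zeta+O(\eta/\sqrt d)$ at typical nodes, and the first iterate satisfies (a).

In a typical region with $y=(1+o(1))\sqrt d$, we have $w=O(1/d)$. The map therefore contracts the sup norm of differences of $\log y$ by $O(1/d)$. Thus (a) persists, and the last iterate has $|H(w)U|=o(\delta)$. Multiplying it by $1+\delta$ gives $H(w)U=(2+o(1))\delta$. Finally, deleting the edges that leave $\G$ removes only negative terms from $H(w)U$. This proves (b).
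\end{IEEEproof}

By Lemma~\ref{lem:super}, $c$ is stable on every tree, and
\begin{equation}
\sum_{u:\,\dist(i,u)=k}\Gamma_c(i,u)^2\le1+o(1)\quad\text{for all }i,k. \label{eq:l2}
\end{equation}
For bounded local $\varphi,\varphi'$ of the unlabelled tree, and small $z$, put
\[
F_{\varphi\varphi'}(z)=\langle\varphi,H(zc)^{-1}\varphi'\rangle=\sum_kz^k\,\E\sum_{u:\,\dist(o,u)=k}\varphi_o\Gamma_c(o,u)\varphi'_u .
\]

\begin{lem}\label{lem:pole}
The functions $F_{\varphi\varphi'}$ extend meromorphically to $|z|<2$. Their only possible pole is a simple one at a common point $z_0>0$, and its residue is a bilinear form of rank one. We have $Z_k(c)\asymp z_0^{-k}$ for large $k$, uniformly in $d$. For $\varphi=\varphi'=y^{-1/2}\one_\G$, the value at $z=1$ is $-1/d'$, where $d'=d-(1+o(1))\sqrt d$.
\end{lem}
\begin{IEEEproof}
Take $\varphi=\varphi'=y^{-1/2}\one_\G$ first. On $T_{[0,k]}$, let
\[
g_t=\sqrt d\,y_t^{-1}\one_\G(t)\,(1-c_{t,t+1}^2),
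\]
omitting the last factor when $t$ is the right end. By (\ref{eq:spine}),
\[
zd\,F_{\varphi\varphi}(z)=\sum_{k\ge0}(z\sqrt d)^{k+1}\,\E\prod_{t=0}^kg_t .
\]
Inclusion--exclusion over the two ends of an interval writes $g_t=\sum_{I:\,t\in I\subset[0,k]}g_{t,I}$. Here $g_{t,I}$ is a function of $T_I$ alone: it is the mixed difference of $g_t$ with respect to cutting the outermost edge of $I$ on each side of $t$ that has one. It vanishes unless $I$ lies within a bounded distance $L$ of $t$. We claim that, for every fixed $p$,
\begin{equation}
\|g_{t,I}\|_p=O(d^{-|I|}),\qquad |I|=\text{number of edges of }I. \label{eq:infl}
\end{equation}

Outside an event of probability smaller than every power of $d$, all nearby degrees are $(1+o(1))d$, and $t\in\G$ in each of the at most four trees involved. Then $m$ and $y/\sqrt d$ are computed by boundedly many smooth operations and averages $\frac1d\sum_{j\sim u}x_{uj}\Psi(\phi_u,\phi_j)$. Here $\Psi$ has bounded derivatives, $\phi$ denotes previously computed quantities, and $x_{uj}$ indicates that the edge is present. Let $x_e$ vary in $[0,1]$ on the edges being cut.

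For a set $E$ of at most two of these edges, let $n(u,E)$ count the edges of the smallest subtree containing $u$ and $E$. By induction, the mixed derivative in $(x_e)_{e\in E}$ of any computed quantity at $u$ is $O(d^{-n(u,E)})$. Smooth operations preserve this bound because $n(u,\cdot)$ is subadditive. In an average, a term can lose one power of $d$ only if $uj$ lies in that subtree. There are at most two such terms, and the factor $1/d$ restores the loss. The factor $c_{t,t+1}^2$ has the form of a single term of an average. This proves (\ref{eq:infl}).

Expand $\prod_tg_t$, and cut $[0,k]$ at the edges covered by none of the chosen intervals. The resulting blocks are independent. Let $a_n$ be the total expected weight of a block with $n$ nodes. There are at most $C^n$ choices of intervals, and they cover all $n-1$ edges. H\"older's inequality over the residues of $t$ modulo $2L+2$, together with (\ref{eq:infl}), gives $|a_n|\le C^nd^{1-n}$. Also $a_1=1+o(1)$. With $a(x)=\sum_{n\ge1}a_nx^n$, we get
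\[
zd\,F_{\varphi\varphi}(z)=\frac{a(z\sqrt d)}{1-a(z\sqrt d)},\qquad a(x)=(1+o(1))x\ \text{ for }|x|\le2\sqrt d .
\]
By Rouch\'e's theorem, $1-a$ has exactly one zero in this disc. It is real and equals $1+o(1)$, and we write it as $z_0\sqrt d$. Cauchy's formula on $|x|=2$ gives the estimate for $Z_k(c)$. Setting $z=1$ gives $d'=d-d/a(\sqrt d)$.

For general $\varphi,\varphi'$ and large $k$, there is one more bounded factor at each end, depending on a fixed end interval. Include these intervals in every choice. The first and last blocks then have their own generating functions $b_\varphi,b'_{\varphi'}$, which are linear in $\varphi,\varphi'$ and have coefficients $O_{\varphi,\varphi',d}((C/d)^n)$. The same bound holds when they are one block. Hence $zdF_{\varphi\varphi'}$ is an analytic function plus $b_\varphi b'_{\varphi'}/(1-a)$.
\end{IEEEproof}

Let $\hat c$ equal $c$ on edges inside $\G$, and $d^{-1/2}$ on all other edges of the uncapped tree. The constant in (\ref{eq:law}) comes from the next lemma.

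\begin{lem}\label{lem:pressure}
There is $\nu=(1+o(1))/(4d^{r+1})$ such that $z_0\sqrt d=e^{\nu/2+o(\nu)}$ and
\[
\gr(\hat c^{\,t})=d^{1-t/2}\exp\{(t^2/2-t)\nu+o(\nu)\}\qquad(0\le t\le2).
\]
\end{lem}
\begin{IEEEproof}
Along $T_{[0,k]}$, the variables $\psi_j=\log(\sqrt d\,\hat c_{j,j+1})$ are $O(\eta)$ and have a bounded range of dependence. They are stationary away from the ends. Their sum has mean $k\mu+O(1)$ and variance $k\nu+O(1)$, for some $\mu,\nu$.

By Lemma~\ref{lem:build}(a), $\psi_j=-(\zeta_j+\zeta_{j+1})/4$ up to an $L^2$ error $o(d^{-(r+1)/2})$. With the same error, $\zeta_j$ may be computed in the copy of $T$ attached at $j$ alone; the other copies contribute $O(d^{-(r+2)/2})$. These versions are independent and have variance $d^{-(r+1)}$. This gives the value of $\nu$.

For a sum of $k$ variables bounded by $B$, with a dependency graph of maximum degree $D$, the $j$-th cumulant is at most $2^{j-1}j^{j-2}k(D+1)^{j-1}B^j$ in modulus \cite[Ch.~9]{FMN}. Thus (\ref{eq:spine}) gives
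\begin{equation}
Z_k(\hat c^{\,t})=d^{k(1-t/2)}\exp\{k(t\mu+t^2\nu/2+O(\eta^3))+O(1)\}, \label{eq:cum}
\end{equation}
and $\eta^3=o(\nu)$.

Take $k=\lceil d^{2r+2}\rceil$. Resampling boundedly many attached trees changes $\sum_j\psi_j$ by $O(\eta)$. So, under the law tilted by $e^{t\sum\psi_j}$, each node of the path is still outside $\G$ with probability smaller than every power of $d$. Hence $Z_k(c^t)=(1+o(1))Z_k(\hat c^{\,t})$ for $t=1,2$.

Next, $Z_k(c^2)=1+o(1)$. Indeed, iterate (\ref{eq:cav}) for $U$ through $k$ steps. By (\ref{eq:l2}) and mass transport, the terms in $s$ have total mean at most $2k\E[s\one_\G]=o(1)$, and the remainder has mean $(1+o(1))Z_k(c^2)$.

Now (\ref{eq:cum}) at $t=2$ gives $\mu=-\nu+o(\nu)$. The case $t=1$ and Lemma~\ref{lem:pole} give $z_0$, and letting $k\to\infty$ gives the growth rates.
\end{IEEEproof}

Put $D^*_i=y_iH(c)_{ii}$ on $\G$, $D^*=0$ elsewhere, and $v^*=\E[mD^*]$. Bethe Hessians were used as dual witnesses, with constant weights, in \cite{FM}.

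\begin{lem}\label{lem:null}
We have $v^\Delta(0)\le v^*+\text{negligible}$.
\end{lem}
\begin{IEEEproof}
For $0\le z\le1$, stability gives $H(zc)\succeq2\varepsilon I$ on all trees, for some $\varepsilon>0$. Apply Lemma~\ref{lem:rand} to $H(zc)-2\varepsilon I$, test on local functions, and let $n\to\infty$. This shows that the form of $H(zc)$ is at least $\varepsilon\|\varphi\|^2$ on a subspace of $L^2$ of finite codimension. Its essential spectrum is therefore positive. By the analytic Fredholm theorem, $H(zc)^{-1}$ is meromorphic near $[0,1]$.

By Lemma~\ref{lem:pole}, its only pole there is $z_0$, which is simple and has a residue of rank one. The kernel of $H(z_0c)$ lies in the range of the residue, as one sees by letting $z\to z_0$ in $x=H(zc)^{-1}H(zc)x$. So this kernel has dimension one. Since $H(0)=I$, the operator $H(c)$ is invertible and has at most one negative eigenvalue.

Let $\varphi=y^{-1/2}\one_\G$. The form of $H(c)$ takes the value $-1/d'$ at $H(c)^{-1}\varphi$. It is therefore nonnegative on the $H(c)$-orthogonal complement $\varphi^\perp$ of that vector. Decomposing any $x$ accordingly gives $\langle x,H(c)x\rangle+d'\langle\varphi,x\rangle^2\ge0$. With $A_\G$ the restriction of $A$ to $\G$, this reads
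\[
\langle x,(D^*-A_\G)x\rangle+d'(\E[x\one_\G])^2\ge0 .
\]
Since $d-d'\ge1$ and $\Pr(o\notin\G)\le d^{-2}$, Cauchy--Schwarz gives $d'(\E[x\one_\G])^2\le d(\E x)^2+\E[x^2\one_{\G^c}]$. Also $A-A_\G\preceq\mathrm{diag}((A-A_\G)\one)$ on both spaces. Hence $D^*+(A-A_\G)\one+\one_{\G^c}$ is a $0$-certificate. Its cost exceeds $v^*$ by a negligible amount.
\end{IEEEproof}

\begin{lem}\label{lem:perron}
Put $\theta_*=(1-\sqrt\delta)z_0$. There are a set $\G'\subset\G$, essentially containing the root, and a function $f=1+o(1)$ on $\G'$ with the following property. If $c'$ is the restriction of $c$ to the edges inside $\G'$, then $s^f=H(\theta_*c')f$ lies in $[\sqrt\delta/2,\,2]$ on $\G'$ and is essentially at most $2\sqrt\delta$.
\end{lem}
\begin{IEEEproof}
The operator $H_0=H(z_0c)$ has a kernel, so by (F1) the rest of its spectrum lies in $[1/2,3]$. Let $f=(I-H_0/3)^q\one_\G$ with $q=\lceil12K\log d\rceil$. Then $\|H_0f\|\le3\delta^2$.

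On $\G$, the symmetric matrix $I-H_0/3$ has nonnegative entries. Its row sums are $1+O(d^{-1/2}\log d)$, except that they may be smaller next to $\G^c$. Hence $0\le f\le1+o(1)$ everywhere. By mass transport, the exceptional rows reduce $\E f$ by less than every power of $d$, so $f\ge1-d^{-1/3}$ essentially.

Let $\G'$ consist of the nodes of $\G$ where $|H_0f|\le\delta$ and where this lower bound holds at the node and all its neighbours. By (F2), $H(\theta_*c)f=(1+o(1))\sqrt\delta$ on $\G'$. Restricting the weights again removes only negative terms.
\end{IEEEproof}

\subsection{Above the Threshold}
We will use two identities. For $0<z<1$ and a function $x$, with cavity values taken for the weights $zw$, expanding each edge term gives
\begin{equation}
\langle x,H(w)x\rangle=\langle x,H(zw)x\rangle+\frac{1-z}2\,\E\sum_{j\sim o}\frac{(1-z)w_{oj}^2(x_{o\sm j}^2+x_{j\sm o}^2)-2w_{oj}(1-zw_{oj}^2)x_{o\sm j}x_{j\sm o}}{1-w_{oj}^2}. \label{eq:edge}
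\end{equation}
For a symmetric matrix $B$ supported on nodes and edges, mass transport gives
\begin{equation}
\langle t,Bt\rangle=\E[t_o^2(B\one)_o]-\frac12\,\E\sum_{j\sim o}B_{oj}(t_o-t_j)^2. \label{eq:ground}
\end{equation}

\begin{lem}\label{lem:above}
If $\theta\ge z_0(1+d^{-r-2})$, then $v^\Delta(\theta)\ge v^\Delta(0)+d^{-6r-14}$.
\end{lem}
\begin{IEEEproof}
All functions in this proof vanish outside $\G'$. Put $H=H(c')$ and $z=\theta_*/\theta$, so that $1-z\ge d^{-r-2}/2$.

{\em Step 1: A negative direction.} Let $x=\Gamma_{zc'}(s^f\sigma)$. In $\E[x_o^2|T]$, group pairs of nodes by the last common node $u$ of their paths from $o$. Lemma~\ref{lem:super} and (\ref{eq:l2}) give
\[
\E[x_o^2|T]\le\sum_u\Gamma_{zc'}(o,u)^2f_u^2\le\frac{1+o(1)}{1-z^2}.
\]
So the series converges, and the same bound holds for the cavity values. On a tree, a four-label correlation equals the largest of its three products of pair correlations. The coefficients of $x$ are nonnegative, so $\E[x_o^4|T]\le3\E[x_o^2|T]^2$.

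By Lemma~\ref{lem:super} again, $\langle x,H(zc')x\rangle=\E[s^ff]$ is negligible, and $\E[x_{o\sm j}x_{j\sm o}|T]=\theta f_{o\sm j}f_{j\sm o}=(1+o(1))\theta$. Both $c$ and $\theta_*$ are $(1+o(1))/\sqrt d$. Therefore (\ref{eq:edge}) gives
\[
\langle x,Hx\rangle\le(1-z)\Big(\frac{1+o(1)}{1+z}-\frac{1-o(1)}z\Big)\le-\frac{1-z}3 .
\]
Let $\varepsilon=d^{-5r-12}$ and $\tilde x=\sqrt\varepsilon\,x\one\{\varepsilon x^2\le1/2\}$. The truncation removes from $x$ a part of squared norm at most $2\varepsilon\E x^4$, and $\|H\|=O(\sqrt d)$ on $L^2$. Hence $\langle\tilde x,H\tilde x\rangle\le-\varepsilon(1-z)/4$.

{\em Step 2: Filling the diagonal.} Let $s'=H(c'^2)U$, which is at least $\delta$ on $\G'$ and has negligible mean. The kernel $\Sigma=\Gamma_{c'}s'\Gamma_{c'}$ is positive semidefinite. It satisfies $\Sigma_{oo}=U_o$ by Lemma~\ref{lem:super}, and $(H\Sigma)_{oo}=s'_o$. Put $t=(1-\tilde x^2/U)^{1/2}$ and $B_{ij}=H_{ij}\Sigma_{ij}$. By (\ref{eq:ground}),
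\[
\langle t,Bt\rangle\le\E s'+O(\sqrt d\,\varepsilon^2\E x^4)=o(\varepsilon(1-z)).
\]

{\em Step 3: Duality.} Let $D$ be any $\theta$-certificate. On $\G'$ write $y^{-1/2}(D-A)y^{-1/2}=H+Q$, where $Q$ is diagonal. The function $\tilde x/\sqrt y$ is odd in the labels, so it has mean zero. Thus (ii) gives $\E[Q\tilde x^2]\ge-\langle\tilde x,H\tilde x\rangle$.

Apply (i) to the vectors $y^{-1/2}t\,\Gamma_{c'}(\cdot,u)$, weighted by $s'_u$. Mass transport gives $\E[Qt^2U]\ge-\langle t,Bt\rangle$. Adding the two bounds yields $\E[QU]\ge\varepsilon(1-z)/5$. Since $D\ge0$,
\[
\E[mD]\ge v^*+\sqrt d\,\E[QU]-\text{negligible}.
\]
Lemma~\ref{lem:null} completes the proof.
\end{IEEEproof}

\subsection{Below the Threshold}
Exact equality of the limits requires certificates that are arbitrarily close to optimal at fixed $d$. We control them only outside a small set, which need not be local. The next lemma shows that such a set has little effect on path sums.

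\begin{lem}\label{lem:rare}
Let $\mathcal S$ be an invariantly defined set of nodes of the uncapped unlabelled tree, with $\Pr(o\in\mathcal S)$ negligible. Let $\omega=1+\tau\one_{\mathcal S}$ with $0\le\tau=o(1)$. Then $\gr(\omega)\le d(1+\text{negligible})$.
\end{lem}
\begin{IEEEproof}
Nothing is capped in this proof. Let $b_i=1$ if $\deg_i\le2d$, and $b_i=(\delta/\deg_i)^2$ otherwise. By Cauchy--Schwarz, $\gr(\omega)^2\le\gr(\omega^2b)\gr(1/b)$. The degrees along $T_{[0,k]}$ are independent, so $\gr(1/b)\le d(1+\delta)$. Also $\gr(\omega^2b)\le d\,\gr(w)$, where $w_{ij}=\omega_i\omega_j\sqrt{b_ib_j}/d$.

By (\ref{eq:rec}), $\|H(1/d)m^{(2K)}\|=O(\delta)$. The functions $H(w)m^{(2K)}$ and $H(1/d)m^{(2K)}$ essentially agree and have bounded fourth moments. So $H(w)$ has a spectral point of negligible modulus. By (F1), $H(w)\succeq-\delta'I$ with $\delta'>0$ negligible. By (F2), $H(zw)$ is invertible for $0\le z<1-2\delta'$.

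The series $\sum_kz^kZ_k(w)=\langle1,H(zw)^{-1}1\rangle$ has nonnegative coefficients and continues analytically along this interval. By Pringsheim's theorem it converges there. Hence $\gr(w)\le1/(1-2\delta')$.
\end{IEEEproof}

\begin{lem}\label{lem:below}
Fix $\varepsilon>0$. If $d$ is large and $\theta\sqrt d\le e^{(1-\varepsilon)\nu/2}$, then $v^\Delta(\theta)=v^\Delta(0)$.
\end{lem}
\begin{IEEEproof}
Let $D$ be any $0$-certificate for which $D-A$ is bounded away from zero on $\ell^2(T)$ and $\E[mD]\le v^\Delta(0)+\delta$. Such certificates come arbitrarily close to $v^\Delta(0)$, since a small constant can be added to any certificate. Let $\tilde y,\tilde c$ be given by Lemma~\ref{lem:green}. By Lemma~\ref{lem:extend}, it suffices to prove $\theta\,\gr(\tilde c)<1$.

{\em Step 1: The weights are close to $c$.} By Lemma~\ref{lem:green},
\[
\E[mD]=\E\Big[m_o\tilde y_o+\frac12\sum_{j\sim o}\Phi_{oj}(\tilde y_o,\tilde y_j)\Big],\qquad
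\Phi_{ij}(a,b)=\frac{m_ia+m_jb}2\Big(\sqrt{1+\frac4{ab}}-1\Big).
\]
This is a weighted form of the expression in Lehner's formula \cite{Leh}. By Cauchy--Schwarz, $\Phi_{ij}(a,b)$ is at least
\[
\max_{0\le x\le1}\Big\{2x\sqrt{m_im_j}+\frac12\sqrt{(m_ia+m_jb)^2-4m_im_jabx^2}-\frac{m_ia+m_jb}2\Big\}.
\]
The maximum is convex in $(a,b)$, since the second square root is a seminorm. For an edge inside $\G$, equality holds within distance 1 of $(y_i,y_j)$, where the maximiser is about $2/\sqrt d$. In that disc the Hessian is $2d^{-3/2}(I+o(1))$. Hence $\Phi_{ij}$ lies above its tangent plane at $(y_i,y_j)$ by at least $\frac12d^{-3/2}\min\{1,(a-y_i)^2+(b-y_j)^2\}$.

Drop the nonnegative terms outside $\G$. Differentiation gives
\[
y_o\Big(m_o+\sum_{j\sim o,\,j\in\G}\partial_1\Phi_{oj}(y_o,y_j)\Big)=\sqrt d\,s_o\ge0 .
\]
As $\tilde y>0$, the linear terms have mean at least $-\sqrt d\,\E[s\one_\G]$, which is negligible. By Lemma~\ref{lem:null}, the quadratic terms have negligible mean. Markov's inequality shows that, essentially, $|\tilde c-c|$ is negligible on all edges at the root. Let $\mathcal B$ be the set of nodes where this holds and which lie in $\G$ together with their neighbours.

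{\em Step 2: A Markov chain on directed edges.} Let $\tilde U=\Gamma_{\tilde c^2}\one$. This function is bounded, it and its cavity values are at least 1, and $H(\tilde c^2)\tilde U=1$.

By Step 1 and Lemma~\ref{lem:build}(b), the form of $H(\tilde c^2)$ at $U\one_{\mathcal B}$ is negligible. Apply (\ref{eq:ground}) with $B_{ij}=\tilde U_iH(\tilde c^2)_{ij}\tilde U_j$ and $t=U\one_{\mathcal B}/\tilde U$. All terms are nonnegative. An edge inside $\mathcal B$ contributes at least $(R^{1/2}-R^{-1/2})^2/(4d)$, where $R=\tilde U_jU_o/(\tilde U_oU_j)$. So $|R-1|$ is essentially negligible.

By (\ref{eq:cav}), the numbers
\[
P(ij,jk)=\tilde c_{jk}^2\,\tilde U_{k\sm j}/\tilde U_{j\sm i}\qquad(k\sim j,\ k\ne i)
\]
sum over $k$ to at most 1. They depend only on the weights and on ratios of $\tilde U$ at neighbours. Essentially, they are therefore within a negligible error of $c_{jk}^2U_{k\sm j}/U_{j\sm i}$.

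{\em Step 3: The path sum.} Let $h_{ij}=\theta_*f_{j\sm i}/(c_{ij}U_{j\sm i})$ on edges inside $\G'$, and $h_{ij}=1$ elsewhere. The cavity values of $f$ are those for $\theta_*c'$. Then $h=1+o(1)$ everywhere. When $j$ and its neighbours lie in $\G'$, Lemma~\ref{lem:perron} gives
\[
\sum_{k\ne i}\frac{c_{jk}^2U_{k\sm j}}{U_{j\sm i}}h_{jk}=\sum_{k\ne i}\frac{\theta_*c_{jk}f_{k\sm j}}{U_{j\sm i}}\le\frac{f_{j\sm i}}{U_{j\sm i}}=\frac{c_{ij}}{\theta_*}h_{ij}.
\]
At every node, $\sum_kP(ij,jk)h_{jk}\le1+o(1)$. Hence there are a negligible $\delta'$ and a function $\omega$ as in Lemma~\ref{lem:rare} such that, on every directed edge,
\[
\sum_kP(ij,jk)h_{jk}\le\Omega_{ij}h_{ij},\qquad \Omega_{ij}=(1+\delta')\,\hat c_{ij}\,\omega_j/\theta_* .
\]
The product of $P$ along a path equals that of $\tilde c^2$, up to end factors bounded independently of the length. Iterating the last inequality therefore gives $\gr(\tilde c^2/\Omega)\le1$.

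Fix $t=1+\min(\varepsilon,1)$. Cauchy--Schwarz, H\"older's inequality, and Lemmas~\ref{lem:pressure} and~\ref{lem:rare} give
\[
\gr(\tilde c)^2\le\gr(\Omega)\le\frac{1+\delta'}{\theta_*}\,\gr(\hat c^{\,t})^{1/t}\,\gr\big(\omega^{t/(t-1)}\big)^{1-1/t}\le d\exp\{-\nu+(t-1)\nu/2+o(\nu)\}.
\]
The error terms do not depend on $D$. Thus $\theta^2\gr(\tilde c)^2\le e^{-\varepsilon\nu/2+o(\nu)}<1$.
\end{IEEEproof}

\subsection{Main Results}\label{sec:main}
We return to the uncapped program (\ref{eq:sdp}).

\begin{thm}\label{thm:1}
For every $r\ge0$, $\beta\ge d>1$ and $0\le\lambda<\sqrt d$, the value $V_r$ converges in probability to a constant $v_r(\lambda)$. For every $\varepsilon>0$ there is $d_0(r,\varepsilon)$ such that, for all $\beta\ge d\ge d_0$,
\begin{align*}
v_r(\lambda)&=v_r(0) &&\text{if }\ \lambda\le1+\frac{1-\varepsilon}{8d^{r+1}},\\
v_r(\lambda)&\ge v_r(0)+d^{-6r-14} &&\text{if }\ \lambda\ge1+\frac{1+\varepsilon}{8d^{r+1}}.
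\end{align*}
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:limit} and (\ref{eq:pert}), the numbers $v^\Delta(\theta)$ converge as $\Delta\to\infty$, and $V_r$ converges to their limit. Lemma~\ref{lem:pressure} gives $\nu/2=(1+o(1))/(8d^{r+1})$ and $z_0\sqrt d=1+\nu/2+o(\nu)$. The two assertions follow from Lemmas~\ref{lem:below} and~\ref{lem:above}, which are uniform in $\Delta$ and $\beta$.
\end{IEEEproof}

The second result concerns a fixed degree. Its proof combines the simple local algorithm of \cite{FM}, left unnormalised, with the Kesten--Stigum martingale. That the Bethe Hessian has an informative negative direction for $d\ge2$ is known \cite{SZ}.

\begin{thm}\label{thm:2}
If $d\ge2$ and $1<\lambda<\sqrt d$, then $v_r(\lambda)>v_r(0)$ for all sufficiently large $r$.
\end{thm}
\begin{IEEEproof}
The martingale $m^{(r)}$ converges in every $L^p$, $p<\infty$, to a function $U$ that almost surely vanishes only on finite trees. It satisfies $H(1/d)U=0$. By (\ref{eq:FM}), $\limsup_rv_r(0)\le\E[UD^0]$. Put $c=d^{-1/2}$ and $z=1/\lambda$, and note that $D^0-A=y_0H(c)$.

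The martingale $(\theta d)^{-k}\sum_{\dist(o,u)=k}\sigma_u$ converges in the same spaces, to a function $x$ with $H(zc)x=0$. On $T_{[0,1]}$ its two cavity values have second moment $1/(1-z^2)$, and their product has mean $\theta$. By (\ref{eq:edge}),
\[
\langle x,H(c)x\rangle=\frac{1-z}{1-1/d}\Big(\frac1{1+z}-\frac{1-z/d}{z}\Big)<0,
\]
because $z(1+z)<2\le d$. The form stays negative at $\tilde x=x\one\{x^2\le bU\}$ when $b$ is large.

Let $\xi_i=l^{-1/2}\sum_{\dist(i,u)<l}c^{\dist(i,u)}N_u$, with independent standard Gaussians $N_u$. As $l\to\infty$, its covariance given $T$ tends to $\Sigma_{oo}=U_o$ at the root and to $\Sigma_{oj}=c(U_{o\sm j}+U_{j\sm o})$ on edges. By (\ref{eq:cav}), $\sum_{j\sim o}\Sigma_{oj}=D^0_oU_o$.

Put $t=(1-\varepsilon\tilde x^2/U)^{1/2}$, with $t=1$ where $U=0$. The Gram matrix of $(t_i\xi_i,\sqrt\varepsilon\,\tilde x_i)$, averaged over the Gaussians, has limiting diagonal $U$. Both components are centred, so the penalty vanishes. By (\ref{eq:ground}), the limiting objective is
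\[
\E[UD^0]-\varepsilon y_0\langle\tilde x,H(c)\tilde x\rangle-O(\varepsilon^2).
\]
This exceeds $\E[UD^0]$ for small $\varepsilon$.

Take $l$ large, approximate $t,\tilde x$ by bounded local functions, and use this matrix on $G$. Finally rescale its diagonal to $m^{(r)}$. By (\ref{eq:pert}), the total loss can be made arbitrarily small for all large $r$.
\end{IEEEproof}

\section{Illustrating Examples}\label{sec6}
The first example is the program of \cite{JMR}, which has $r=0$ and replaces the penalty by the constraint $X\one=0$. Its value is at most $V_0$ for every $\beta$. Conversely, the Gram vectors of an optimiser of (\ref{eq:sdp}) satisfy $\|\sum_iv_i\|\le2n\sqrt{d/\beta}$ w.h.p.

For large $\beta$, choose a random set of $\lceil3n\sqrt{d/\beta}\rceil$ nodes. The vectors outside it have a sum of norm at most $2n\sqrt{d/\beta}+o(n)$, so the unit vectors inside it can be reset to cancel that sum. This changes the normalised objective by $O(d\sqrt{d/\beta})$. Letting $\beta\to\infty$ shows that Theorem~\ref{thm:1} also holds for this program, with the threshold $1+(1+o(1))/(8d)$.

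The second example is $r=1$, where $X_{ii}=\deg_i/d$. This is the unit-diagonal program with the $(i,j)$ entry of its objective multiplied by $\sqrt{\deg_i\deg_j}/d$. It gives more weight to nodes of high degree, in contrast to the usual normalisation in spectral clustering. With no additional variables or constraints, its threshold is $1+(1+o(1))/(8d^2)$. For instance, at $\lambda=1+d^{-3/2}$ and large $d$, its value detects the communities while the limiting value of the usual program does not.

\section{Conclusions}\label{sec7}
We have determined the leading term of the gap between the detection threshold of each walk-normalised SDP and the Kesten--Stigum threshold. The gap is $1/(8d)$ for the usual program and shrinks by a factor of $d$ with each step of the walks that set the diagonal.

Our results concern the optimal value, as in \cite{FM}. The prediction in \cite{JMR} is phrased for the estimator obtained by rounding the leading eigenvector of the optimiser. We have not analysed that estimator, nor established the predicted remainder $O(d^{-2})$. Other open directions are an explicit value of $d_0$ and the extension to more than two communities.

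\end{document}
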